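\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Delay Analysis of Gated Interleaved Polling in Passive Optical Networks: An Erlang Loss Approximation with a Sharp Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Ethernet Passive Optical Network (EPON) with interleaved polling, the round-trip time of each Optical Network Unit (ONU) is partly masked by the transmissions of the others, so that the switchover times depend on the traffic. We analyze this protocol on one upstream channel with gated service, guard times, and Poisson arrivals of bounded packets. We assume that no ONU offers more than half of the traffic and that a round trip lasts at least one packet time. We give a closed-form approximation $D^*$ of the mean delay, in which the masking enters through Erlang's loss function. For every $\delta>0$, its error is $O((D^*)^{1/2+\delta})$ packet times, uniformly in the number of ONUs, the load, the reach, and the guard time. We prove this at all loads below one for equidistant ONUs that have equal loads or report at the beginning of their windows. We prove it for arbitrary distances when the load exceeds an explicit threshold. In the remaining cases the bound has one additional term. The exponent $1/2$ cannot be lowered, as we show by reducing large symmetric networks to last-passage percolation. In two limiting regimes of these networks, the queueing delay without guard times is three times the Pollaczek--Khinchine term used in earlier work.
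\end{abstract}

\section{Introduction}

A Passive Optical Network (PON) shares its upstream channel among many Optical Network Units (ONUs) by polling. The reference scheme for Ethernet PONs (EPONs) is Interleaved Polling with Adaptive Cycle Time (IPACT) with gated service~\cite{KMP}. Each ONU reports its backlog, and the Optical Line Terminal (OLT) grants all of it in the next cycle. A grant can be used only one round trip after the report. Other ONUs transmit in the meantime, and the channel idles when they fail to fill the round trip. These idle times depend on the traffic, so classical polling formulas do not apply.

Aurzada, Scheutzow, Reisslein, Ghazisaidi, and Maier~\cite{NG} pointed out this difficulty in their analysis of next-generation PONs. Apart from a small term for downstream queueing of the grants, they approximate the mean upstream delay by
\begin{equation}\label{old}
4\tau+\bar L+\Phi .
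\end{equation}
Here $\tau$ is the one-way propagation delay, $\bar L$ is the mean packet transmission time, and $\Phi$ is the mean waiting time in an M/G/1 queue. Guard times are neglected. Their simulations showed that the approximation is good, but slightly too low at medium loads.

In this paper we analyze the polling recursion itself, for a single channel and under the assumptions of Section~\ref{sec:model}. There are two main results.

(A) Theorem~\ref{thm:main} gives a closed formula for the mean delay with both propagation delays and guard times, together with an error bound that is uniform in the network parameters. The error is essentially the square root of the delay if the ONUs would have equal cycle lengths in isolation, or if the load is above an explicit threshold.

(B) Theorem~\ref{thm:lpp} finds the next term below that threshold, for symmetric networks with many ONUs and a large bandwidth-delay product. This term is given by the shape function of a last-passage percolation model. In two regimes it is explicit, and it is then $3\Phi$ rather than $\Phi$ when there are no guard times. As a consequence, the error exponent in (A) is optimal.

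Section~\ref{sec:rel} reviews earlier analyses. Section~\ref{sec:model} describes the protocol, and Section~\ref{sec:cap} establishes its steady state. Results (A) and (B) are proved in Sections~\ref{sec:delay} and~\ref{sec:lpp}. Section~\ref{sec:num} gives examples, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

With independent switchover times, an EPON is a two-stage gated polling system. Park et al.~\cite{PHR} found its mean delay in the symmetric case, and van der Mei and Resing~\cite{MR} studied it in heavy traffic. Such systems obey a pseudo-conservation law~\cite{BG} and have a branching structure~\cite{Res}. Bessel and gamma limits for polling in heavy traffic go back to Coffman et al.~\cite{CPR}. The round-trip constraint destroys the branching structure.

Aurzada et al.~\cite{One} kept this constraint and solved the case of one ONU, for reports at either end of the window. For several ONUs they gave an approximation. Further approximate analyses include~\cite{BGB,Lan,BS}, and the position of the report is studied in~\cite{RMS}. Exact results for several ONUs are available for protocols that are modified to remove the traffic-dependent idle times~\cite{AFRR,MBY}. We know of no earlier delay formula with a proved error estimate for the unmodified protocol with several ONUs.

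We use the generator approach to steady-state diffusion approximation~\cite{Gur,BD}. The main new work is to show that the cycle lengths of all ONUs stay close together despite the idle times. Section~\ref{sec:lpp} relies on Martin's results on last-passage percolation~\cite{Mar} and on its Brownian limit~\cite{GW,Bar,BM}. The connection between this model and interleaved polling appears to be new.

\section{Operation and Network Model}\label{sec:model}

\subsection{Traffic}

The unit of time is the transmission time of a packet of maximum size. Packet transmission times are independent copies of $L\in(0,1]$. We put $\bar L=\E L$ and $v=\E L^2/\bar L$. The ONUs $i=1,\dots,N$ receive independent Poisson streams with loads $\rho_i>0$ and have one-way propagation delays $\tau_i$. Let $\rho=\sum_i\rho_i$ and $p_i=\rho_i/\rho$. Throughout we assume
\begin{equation}\label{assume}
\rho<1,\qquad p_i\le 1/2,\qquad 2\tau_i\ge1\qquad(1\le i\le N).
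\end{equation}
Successive windows are separated by a guard time $g\ge0$, which includes the report overhead. Set
\[
\Gamma=Ng,\qquad \eps=1-\rho,\qquad \Phi=\frac{\rho v}{2(1-\rho)} .
\]
Grants suffer no processing or queueing delay.

\subsection{Reports and Grants}

Window $n=kN+i$ belongs to ONU $i$ and to cycle $k$. We extend $\rho_i,p_i,\tau_i$ periodically to all indices. Times are measured at the OLT, so a packet generated at ONU $i$ at time $t$ is counted at time $t+\tau_i$.

Window $n$ starts at $t_n$ and has length $G_n$. Its report is at the beginning ($\alpha=0$) or at the end ($\alpha=1$) and arrives at $r_n$. Each window is scheduled as early as possible:
\begin{equation}\label{rec}
t_n=\max\{t_{n-1}+G_{n-1}+g,\ r_{n-N}+2\tau_n\},\qquad r_n=t_n+\alpha G_n .
\end{equation}
It carries, in order of arrival, the packets of its ONU counted in $(r_{n-2N},r_{n-N}]$.

In isolation and without guard times, ONU $i$ would have the nominal cycle length $d_i=2\tau_i/(1-\alpha\rho_i)$. Without propagation delays, the mean cycle length would be $b=\Gamma/\eps$. We define
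\[
d=\max_i d_i,\qquad \Delta=d-\min_i d_i,\qquad s=\eps d-\Gamma=\eps(d-b).
\]
The \emph{slack} $s$ is the unused time in a cycle of length $d$. It is positive below the threshold $\rho=1-\Gamma/d$.

\subsection{Cycle Lengths}

Let $I_n=t_n-t_{n-1}-G_{n-1}-g$ be the idle time before window $n$. Put $C_n=r_n-r_{n-N}$, $J_n=\sum_{j=n-N+1}^{n}I_j$, and $\mathcal I_n=\{n-N+\alpha,\dots,n-1+\alpha\}$. By (\ref{rec}),
\begin{align}
C_n&=\Gamma+J_n+\sum_{j\in\mathcal I_n}G_j,\label{cyc}\\
C_n&\ge 2\tau_n+\alpha G_n,\quad\text{with equality if } I_n>0.\label{rt}
\end{align}
If $J_n>0$, we denote by $n_0\in(n-N,n]$ the last index up to $n$ with $I_{n_0}>0$. The idle periods in $J_{n_0}$ lie between $r_{n_0-N}$ and $t_{n_0}$, so
\begin{equation}\label{Jd}
J_n\le J_{n_0}\le2\tau_{n_0}\le d.
\end{equation}

Let $A$ be the compound Poisson process with jumps distributed as $L$ and $\E A(x)=x$. Then $\operatorname{Var}A(x)=vx$. Let $\mathcal F_k$ be generated by the initial state and the window lengths up to cycle $k$. It determines the $C_n$ of cycle $k$, but does not reveal the arrivals served after that cycle. Given $\mathcal F_k$, the $G_n$ of cycle $k+1$ are therefore independent and distributed as $A(\rho_nC_{n-N})$.

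Write $\xi_n=G_n-\rho_nC_{n-N}$, $\Xi_n=\sum_{j\in\mathcal I_n}\xi_j$, and $(Pz)_n=\sum_{j\in\mathcal I_n}p_jz_{j-N}$. Then (\ref{cyc}) becomes
\begin{equation}\label{lin}
C_n=\rho(PC)_n+\Gamma+J_n+\Xi_n .
\end{equation}
Let $\bar C_k$ and $\bar J_k$ be the averages of $C_n$ and $J_n$ over cycle $k$, with weights $p_n$. With $w_i=\sum_{j\le i-\alpha}p_j$,
\begin{equation}\label{bar}
\bar C_k=\Gamma+\bar J_k+\sum_{i=1}^N\big[w_iG_{(k-1)N+i}+(1-w_i)G_{kN+i}\big].
\end{equation}
Finally, let $S_k$ be the sum of the $\xi_n$ over cycle $k$, and let $\nu_k$ be the largest absolute value of such a sum over consecutive indices of cycle $k$. Thus $|\Xi_n|\le\nu_{k-1}+\nu_k$ in cycle $k$. Since $\bar C_k\ge1$, the inequalities of Doob and Rosenthal give
\begin{equation}\label{noise}
\E[\nu_{k+1}^\ell\mid\mathcal F_k]\le K_\ell\,\bar C_k^{\ell/2}\qquad(\ell\ge2),
\end{equation}
where $K_\ell$ depends only on $\ell$.

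\section{Capacity Analysis}\label{sec:cap}

We first check that every load below one can be carried. Let $D$ be the long-run mean time from the generation of a packet to its complete reception at the OLT. With $\bar\tau=\sum_ip_i\tau_i$, the mean waiting time is $W=D-\bar\tau-\bar L$.

\begin{lemma}\label{lem:stat}
The network has a unique steady state, in which all moments of the cycle lengths are finite. The mean $\mu=\E C_n$ does not depend on $n$, and
\begin{gather}
\mu\ge\max(b,d),\qquad \E J_n=\eps(\mu-b),\label{mean}\\
W=\frac1\mu\sum_{i=1}^Np_i\,\E\Big[\frac{1+(1-2\alpha)\rho_i}{2}\,C_i^2+C_iC_{i+N}\Big].\label{wait}
\end{gather}
\end{lemma}

\begin{IEEEproof}
The values $(G_n,I_n)$ in cycles $k-1$ and $k$ form a Markov chain. In this proof, constants may depend on all parameters. Let $V_k=\sum_i(G_{kN+i}+\sqrt\rho\,w_iG_{(k-1)N+i})$. By (\ref{Jd}) and (\ref{bar}),
\[
V_{k+1}\le\sqrt\rho\,V_k+\Gamma+d+S_{k+1},\qquad \bar C_k=O(1+V_k).
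\]
Together with (\ref{noise}), this gives a geometric drift condition for every power $V_k^\ell$.

On a set $\{V_k\le K\}$, the following event has probability bounded away from zero: the first window of cycle $k+1$ has length in $[d,d+1]$, and all later windows through cycle $k+3$ are empty. The long window masks all pending round trips and leads to $N$ consecutive reports with spacing $g$. The state after cycle $k+3$ is then a fixed one. Hence the chain is positive Harris recurrent and all stationary moments are finite~\cite{MT}. Taking expectations in (\ref{cyc}) and (\ref{rt}) gives (\ref{mean}).

The packets counted in $(r_{n-N},r_n]$ are sent in window $n+N$. Given the $G_j$ with $j<n+N$, their expected total waiting time is
\[
\frac{\rho_n}{\bar L}\Big[\frac{C_n^2}2+C_n(t_{n+N}-r_n)+\frac{\rho_nC_n^2}2\Big].
\]
The three terms are the waits for the report, for the window, and within the window. We have $t_{n+N}-r_n=C_{n+N}-\alpha G_{n+N}$ and $\E[C_nG_{n+N}]=\rho_n\E C_n^2$. Summing over a cycle and dividing by its mean number of packets, $\rho\mu/\bar L$, gives (\ref{wait}).
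\end{IEEEproof}

From now on the network is in steady state.

\section{Delay Analysis}\label{sec:delay}

\subsection{The Delay Formula}

Erlang's loss function, continued to real $\beta\ge0$~\cite{Jag}, is
\[
B(\beta,x)=\Big(\int_0^\infty(1+t/x)^\beta\exp(-t)\,dt\Big)^{-1}.
\]
Let $\kappa=\frac32+\frac{1-2\alpha}{2\rho}\sum_i\rho_i^2$ and $\beta=2\kappa\Gamma/(\rho v)$. We define $D^*=\bar\tau+\bar L+W^*$, where
\begin{equation}\label{formula}
W^*=\Phi+\frac{\kappa\Gamma}{1-\rho}+\kappa d\;B\Big(\beta,\frac{\kappa d}{\Phi}\Big).
\end{equation}
The first two terms are the mean waiting time of the polling system without propagation delays. The third accounts for the round trips that are not masked.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $K$, depending only on $\delta$ and the distribution of $L$, such that every network satisfying (\ref{assume}) has
\[
|D-D^*|\le K\,(D^*)^\delta\big(\sqrt{D^*}+\chi\big),\qquad \chi=\min(\Delta,s^+).
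\]
\end{theorem}

The term $\chi$ vanishes in each of the following cases:
\begin{itemize}
\item equal distances and equal loads;
\item equal distances, arbitrary loads, and reports at the beginning;
\item arbitrary distances and loads with $\rho\ge1-\Gamma/d$.
\end{itemize}
In these cases $D/D^*\to1$ whenever $D^*\to\infty$. Higher line rates, longer reach, and loads approaching one are thus covered in any combination.

The rest of this section proves the theorem. We write $x\lesssim y$ or $x=O(y)$ if $|x|\le Ky$, and $x\asymp y$ if also $y\lesssim x$. Constants may change from line to line. They depend only on $\delta$, the distribution of $L$, and the order $\ell$ of the norm $\|\cdot\|_\ell$ in use. Set
\[
H=d+b+1/\eps,\qquad \sigma=\sqrt{H/\eps},\qquad\theta=\Phi/\kappa .
\]
Then $\beta=b/\theta$ and $\theta\le1/\eps\le\sigma\le H$.

\subsection{Properties of the Formula}

Let $\pi(y)=y^\beta\exp(-y/\theta)$ and
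\[
M(y)=\frac1{\pi(y)}\int_y^\infty\pi(x)\,dx=\int_0^\infty(1+t/y)^\beta\exp(-t/\theta)\,dt\ \ge\theta .
\]
Let $T_y$ have a density proportional to the last integrand, and let $e(y)=\E T_y$. From $\theta y\pi'(y)=(b-y)\pi(y)$ we obtain
\begin{equation}\label{ode}
\theta yM'(y)+(b-y)M(y)=-\theta y,\qquad y+e(y)=b+\theta+\frac{\theta y}{M(y)}.
\end{equation}
With $q^*=\theta/M(d)=B(\beta,d/\theta)\in(0,1]$, it follows that
\begin{equation}\label{Wstar}
W^*=\kappa(b+\theta+dq^*)=\kappa(d+e(d)).
\end{equation}
Thus $W^*/\kappa$ is the mean of a gamma variable conditioned to exceed $d$, and $D^*\asymp H$.

Comparing likelihood ratios shows that $e$ is nonincreasing. It also shows that, for $y>b$, the variable $T_y$ is stochastically smaller than an exponential variable with mean $\theta y/(y-b)$. Hence
\begin{equation}\label{excess}
\E T_y^2=2\int_0^\infty\mathbb P(T_y>t)\,e(y+t)\,dt\le2e(y)^2,\qquad e(y)(y-b)^+\le\theta y .
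\end{equation}
The conditional mean $y+e(y)$ is nondecreasing. Evaluating it at $\max(d,b+\sigma)$ gives
\begin{equation}\label{crude}
\max(b,d)\le d+e(d)\le\max(b,d)+3\sigma .
\end{equation}

\subsection{Mixing of the Cycle Lengths}

We regard $P$ as the transition kernel of a walk that moves backward through the indices. From ONU $i$ it moves to ONU $j$ with probability $p_j$. It goes back one cycle if $j<i+\alpha$, and two cycles otherwise.

\begin{lemma}\label{lem:walk}
There is an absolute constant $\gamma_0>0$ such that, for $19\le T\le23$, the walk from any index of cycle $k$ visits ONU $j$ in cycle $k-T$ with probability at least $\gamma_0p_j$.
\end{lemma}

\begin{IEEEproof}
Since $p_i\le1/2$, we can split the ONUs into a low and a high interval, each of probability at least $1/4$. After a low ONU, the block (high, low) goes back three cycles and has probability at least $4^{-2}$. With probability at least $4^{-5}$, the next four ONUs form a block (high, high, low, low) that goes back seven cycles if $\alpha=0$ and five cycles if $\alpha=1$.

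Consider paths that begin with a low ONU and end with (high, low, $j$). Once these four ONUs are fixed, the corresponding steps account for five, six, or seven cycles. The remaining number of cycles lies between $12$ and $18$. It can be filled exactly with at most six blocks of the two kinds. Summing over the first ONU and the final (high, low) pair proves the claim.
\end{IEEEproof}

Let $O_k$ be the difference between the largest and the smallest $C_n$ in cycles $k-1$ and $k$. Inside a norm, $\max$ denotes the maximum over one cycle.

\begin{lemma}\label{lem:mix}
For $\ell\ge2$,
\[
\eps\,\big\|\max|C_n-b|\big\|_\ell+\|O_k\|_\ell\lesssim\|\max J_n\|_\ell+\|\nu_k\|_\ell .
\]
\end{lemma}

\begin{IEEEproof}
Let $x_k$ be the maximum of $|J_n+\Xi_n|$ in cycle $k$. Iterating (\ref{lin}) gives $|C_n-b|\le\sum_{t\ge0}\rho^{t/2}x_{k-t}$ in cycle $k$. This bounds the first term. It also gives the same bound for $\|\max|C-PC|\|_\ell$, since $C-PC=-\eps P(C-b)+J+\Xi$.

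Start the walk in cycle $k-1$ or $k$, and stop it on entering cycle $k-20$ or $k-21$. By Lemma~\ref{lem:walk}, the entrance distributions from all starting points have a common part of mass $\gamma_0$. Therefore
\[
O_k\le(1-\gamma_0)O_{k-20}+2\sum_{t=0}^{19}\ \max_{\text{cycle }k-t}|C_n-(PC)_n| .
\]
Taking norms and using stationarity bounds $\|O_k\|_\ell$.
\end{IEEEproof}

For $\rho\ge1/2$ we summarize the state by one number. Let $\kappa_1=1+\sum_ip_iw_i=\frac32+\frac{1-2\alpha}2\sum_ip_i^2$ and $\lambda=\rho\kappa_1\in(1/2,2)$. Define
\[
Y_k=\frac1\lambda\sum_i\big(G_{kN+i}+w_iG_{(k-1)N+i}\big).
\]
By (\ref{bar}),
\begin{equation}\label{drift}
\lambda(Y_{k+1}-Y_k)=U_k+S_{k+1},\qquad U_k=\bar J_k+\eps(b-\bar C_k).
\end{equation}
Given $\mathcal F_k$, the drift $U_k$ is known, and $S_{k+1}$ has mean zero and variance $v\rho\bar C_k$.

Let $\Omega_k$ be $\nu_{k-1}+\nu_k$ plus the maximum of $|C_n-Y_k|$ over cycles $k-2,k-1,k$. The $w_i$ are increasing, so summation by parts shows that $Y_k$ is within $2(\nu_{k-1}+\nu_k)$ of an average of the $C_n$ in cycles $k-2$ and $k-1$. Consequently
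\begin{equation}\label{Omega}
\Omega_k\lesssim O_{k-1}+O_k+\nu_{k-1}+\nu_k .
\end{equation}

For any load, put $c_n=C_n-d$ and $\hat G_n=G_n-\rho_nd=\rho_nc_{n-N}+\xi_n$. Then (\ref{cyc}) and (\ref{rt}) give
\begin{gather}
c_n=J_n-s+\sum_{j\in\mathcal I_n}\hat G_j=\rho(Pc)_n-s+J_n+\Xi_n,\label{clin}\\
c_n\ge\alpha\hat G_n-(d-d_n),\qquad c_n\le\alpha\hat G_n\ \text{ if }I_n>0.\label{crt}
\end{gather}
If $\bar J_k>0$, then some $I_n$ in cycle $k-1$ or $k$ is positive. As $\rho_n\le1/2$, (\ref{crt}) shows for $\rho\ge 1/2$ that
\begin{equation}\label{idle}
\bar J_k>0\quad\Longrightarrow\quad Y_k\le d+5\Omega_k .
\end{equation}

\subsection{Moments of the Cycle Lengths}

\begin{lemma}\label{lem:mom}
For $\ell\ge2$, we have $\|\max C_n\|_\ell\lesssim H^{1+1/\ell}$.
\end{lemma}

\begin{IEEEproof}
Let $x=H+\|\max C_n\|_\ell<\infty$ and $y=d+\sqrt x$. By (\ref{Jd}) and (\ref{noise}), the right side in Lemma~\ref{lem:mix} is $O(y)$. If $\rho<1/2$, that lemma gives $x\lesssim H+y$, so $x\lesssim H$.

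Let $\rho\ge1/2$. We have
\[
\|\Omega_k\|_\ell\lesssim y,\qquad\|Y_k\|_\ell\lesssim x,\qquad\|S_k\|_\ell\lesssim\sqrt x,\qquad \eps\|b-\bar C_k\|_\ell\lesssim\min(\eps x,y).
\]
Expand $\E Y_{k+1}^\ell=\E Y_k^\ell$ using (\ref{drift}) and $Y_k\le\bar C_k+\Omega_k$. Dropping subscripts, we get
\[
\eps\E Y^\ell\lesssim\E\big[\eps Y^{\ell-1}(b+\Omega)+Y^{\ell-1}\bar J+Y^{\ell-2}(U^2+S^2)+|U|^\ell+|S|^\ell\big].
\]
By (\ref{Jd}) and (\ref{idle}), all contributions of $\bar J$ are $O(y^\ell)$. H\"older's inequality bounds the others and gives
\[
\eps\E Y^\ell\lesssim\eps x^{\ell-1}(b+y)+x^{\ell-1}+y^\ell .
\]
Since $x\lesssim H+y+\|Y\|_\ell$ and $1/\eps\le H$, we obtain $x\lesssim H+H^{1/\ell}(d+\sqrt x)$. The claim follows.
\end{IEEEproof}

For bounded $H$, Theorem~\ref{thm:main} follows from this lemma and (\ref{wait}). We therefore assume that $H$ is large. Fix $\delta\in(0,1/20)$ and put
\[
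\eta=H^\delta(\sqrt H+\chi).
\]
A quantity is \emph{negligible} if it is $O(H^{-\ell})$ for every $\ell$. An event is \emph{typical} if its complement has negligible probability.

By Lemma~\ref{lem:mom} and (\ref{noise}), $\|\nu_k\|_\ell\lesssim H^{1/2+\delta}$ for all $\ell$. By Markov's inequality with $\ell$ large, typically $\nu_k\le\eta$ and $C_n\le H^2$ throughout a given cycle. Any property that typically holds throughout one cycle typically holds throughout $H^3$ consecutive cycles. Atypical events contribute negligibly to the expectations below, by Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality.

\subsection{Lower Bound on the Cycle Lengths}

\begin{lemma}\label{lem:floor}
Typically, $c_n\ge-K\eta$ and $J_n\le s^++K\eta$ throughout a given cycle.
\end{lemma}

\begin{IEEEproof}
By (\ref{crt}), typically $c_n^-\le c_{n-N}^-/2+\eta+d-d_n$. We always have $c_n^-\le d$. Iterating over $H$ cycles gives
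\begin{equation}\label{own}
c_n\ge-K\eta-2(d-d_n).
\end{equation}
This proves the first claim if $\Delta\le\eta$.

Otherwise $\chi=s^+$, and so $s\le\eta$. Let $F_k$ be the maximum of $c_n^-$ over cycles $k-1$ and $k$. By (\ref{clin}), $F_{k+1}\le F_k+3\eta$. If $\rho<1/2$, then also $F_{k+2}\le F_k/2+K\eta$, and we iterate as before.

Let $\rho\ge1/2$ and $F=F_k+72\eta$. Then $z_n=c_n+F$ is nonnegative in cycles $k-1,\dots,k+24$. With $\phi=\eps F-s+\eta\ge0$, (\ref{clin}) gives
\begin{equation}\label{super}
|z_n-\rho(Pz)_n-\phi-J_n|\le3\eta .
\end{equation}
Let $Z$ be the sum of $p_mz_m$ over cycles $k+1,\dots,k+4$. Choose $n$ in cycle $k+3$ with $d_n=d$. Then $(Pz)_n\le Z$. Each idle time in $J_n$ occurs in $J_m$ for $N$ consecutive indices $m$ of these four cycles, whose weights sum to one. Hence (\ref{super}) gives $Z\ge\phi+J_n-12\eta$. By (\ref{own}) and (\ref{super}),
\[
F-K\eta\le z_n\le2Z+13\eta .
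\]
One of the four cycles therefore contributes at least $F/8-K\eta$ to $Z$.

This cycle lies between $19$ and $23$ cycles before any index $m$ of cycle $k+23$ or $k+24$. We iterate $z\ge\rho Pz-3\eta$ along the walk from $m$ until it reaches or passes that cycle. Lemma~\ref{lem:walk} gives $z_m\ge2^{-26}\gamma_0F-K\eta$. Thus
\[
F_{k+24}\le(1-2^{-26}\gamma_0)F_k+K\eta ,
\]
and iteration over $H$ cycles proves the first claim.

Consequently, typically,
\begin{equation}\label{partial}
\sum_j\hat G_j\ge-K\eta\quad\text{over any set of at most $N$ consecutive indices.}
\end{equation}
If $I_n>0$, then (\ref{clin}) and (\ref{crt}) give $J_n\le s-\sum_{j=n-N+\alpha}^{n-1}\hat G_j\le s+K\eta$. The second claim follows from (\ref{Jd}).
\end{IEEEproof}

\subsection{Cycle Lengths Below the Threshold}

\begin{lemma}\label{lem:slack}
There is a constant $K_0$ such that, if $s\ge K_0\eta$, then typically $|c_n|\le K\eta$ throughout a given cycle.
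\end{lemma}

\begin{IEEEproof}
Put $z_n=c_n+K\eta\ge0$, with $K$ from Lemma~\ref{lem:floor}. If $J_n=0$, then (\ref{clin}) gives
\begin{equation}\label{noidle}
z_n\le(Pz)_n-s+K'\eta .
\end{equation}
If $J_n>0$, there is no idle time between windows $n_0$ and $n$. Comparing this stretch with the same stretch one cycle earlier gives
\[
C_n-C_{n_0}\le\sum_{j=n_0+\alpha}^{n-1+\alpha}(\hat G_j-\hat G_{j-N}).
\]
With (\ref{crt}) and (\ref{partial}), this yields
\begin{equation}\label{reset}
z_n\le\sum_{j=n_0}^{n-1+\alpha}p_jz_{j-N}+K'\eta .
\end{equation}
In both cases $z_n\le(Pz)_n+K'\eta$.

Call $n$ \emph{good} if $J_n=0$ or $p_{n_0}+\dots+p_{n-1}<1/4$. In the second case the coefficients in (\ref{reset}) sum to at most $3/4$. We claim that the good indices in any interval of $N$ indices have total weight at least $1/4$.

Suppose that the interval contains a bad index, and let $n$ be the last one. Let $n'\le n$ be the first index with $p_{n_0}+\dots+p_{n'-1}\ge1/4$. The indices $n_0,\dots,n'-1$ are good. If $n_0$ is in the interval, so are they, and the claim holds. Otherwise all bad indices of the interval lie in $[n',n_0+N-1]$, which has weight at most $3/4$.

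Let $z_k^*$ be the maximum of $z_n$ over cycles $k-1$ and $k$. Then $z'=z_k^*+4K'\eta$ bounds $z_n$ through cycle $k+4$. At the good indices of cycles $k+1,\dots,k+4$ we have $z_n\le z'-\min(s,z'/4)+K'\eta$. Applying $z\le Pz+K'\eta$ in cycles $k+3$ and $k+4$ gives
\[
z_{k+4}^*\le z_k^*-\tfrac14\min(s,z_k^*/4)+6K'\eta .
\]
For $K_0=4(6K'+1)$ it follows that $z_{k+4}^*\le\max(z_k^*-\eta,\,4K_0\eta)$. We start from $z_k^*\le H^2+K\eta$ and iterate $\lceil H^2\rceil$ times.
\end{IEEEproof}

\subsection{Overall Delay}

We now prove that $|W-W^*|\lesssim H^{9\delta}\eta$. Since $\delta$ is arbitrary and $H\asymp D^*$, this is Theorem~\ref{thm:main}. Note that the coefficients in (\ref{wait}), weighted by the $p_i$, sum to $\kappa$.

\subsubsection{Large Slack or Small Load}
If $s\ge K_0\eta$, then Lemma~\ref{lem:slack} and (\ref{wait}) give $W=\kappa d+O(\eta)$. By (\ref{excess}), $e(d)\le d/s\lesssim\eta$, so the claim follows from (\ref{Wstar}).

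From now on let $s<K_0\eta$, and put $\eta'=H^\delta\eta$. Lemma~\ref{lem:floor} and (\ref{Jd}) give $\|\max J_n\|_\ell\lesssim\eta$. By Lemma~\ref{lem:mix}, the quantities $J_n$, $O_k$, and $\eps|C_n-b|$ are typically $O(\eta')$.

If $\rho<1/2$, it follows that $W=\kappa b+O(\eta')$. In this case $d\le b+2K_0\eta$ and $\sigma\lesssim\sqrt H$, so (\ref{crude}) gives the claim. We may thus assume $\rho\ge1/2$, and then $\theta\asymp1/\eps$.

\subsubsection{A Balance Equation}
We drop the subscript $k$ and write $S=S_{k+1}$ and $\tilde Y=Y+U/\lambda$. By (\ref{Omega}), $\|\Omega\|_\ell\lesssim\eta$. Together with (\ref{idle}) and Lemma~\ref{lem:floor}, this shows that typically
\begin{equation}\label{close}
\Omega+|U|+|S|+|\tilde Y-\bar C|\lesssim\eta',\qquad \bar C\ge d-K\eta,\qquad|\tilde Y-d|\lesssim\eta'\ \text{ if }\bar J>0.
\end{equation}
Define
\[
q=1-b/\mu\in[0,1],\qquad R=1+\E|\bar C-b|\le3\mu .
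\]
By (\ref{mean}), $\E\bar J=\eps\mu q\le\eps R$. Hence $\E|U|\le2\eps R$ and $\E U^2\lesssim\eps\eta'R$.

Let $u$ have a bounded Lipschitz derivative, and let $f'=u$. In $\E f(Y_{k+1})=\E f(Y_k)$, expand both sides around the $\mathcal F_k$-measurable point $\tilde Y$. Multiplying by $\lambda/\eps$ gives
\begin{equation}\label{stein}
\frac{\E[\bar Ju(\tilde Y)]}\eps+\E\big[(b-\bar C)u(\tilde Y)+\theta_1\bar Cu'(\tilde Y)\big]
=O\Big(\eta'R\|u'\|_\infty+\frac{\E[|S|^3\sup|u''|]}\eps\Big).
\end{equation}
The supremum is over the segment from $\tilde Y$ to $Y_{k+1}$, and $\theta_1=v/(2\kappa_1\eps)$. Since $\kappa-\rho\kappa_1=3\eps/2$, we have $0\le\theta_1-\theta\le1$.

The choice $u(y)=y-d$, together with (\ref{close}), yields
\begin{equation}\label{quad}
\E[(\bar C-b)(\bar C-d)]=\theta_1\mu+O(\eta'R).
\end{equation}
Since $O_k$ is typically $O(\eta')$, (\ref{wait}) and (\ref{quad}) give
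\[
W=\kappa\,\E\bar C^2/\mu+O(\eta')=\kappa(b+\theta+dq)+O(\eta').
\]
In view of (\ref{Wstar}), it remains to prove
\begin{equation}\label{goal}
d\,|q-q^*|\lesssim H^{8\delta}\eta' .
\end{equation}
Here $q$ is the fraction of the time without payload during which the channel waits for a round trip.

We also need a bound on $R$. We have $0\le\mu-b\le R$ and $\theta_1\mu\lesssim\sigma^2+\sigma R$. Adding $(d-b)(\mu-b)$ to (\ref{quad}) gives $R^2\lesssim\sigma^2+R((d-b)^++\sigma+\eta')$. Hence
\begin{equation}\label{R}
R\lesssim(d-b)^++\sigma+\eta' .
\end{equation}

\subsubsection{Three Direct Cases}
First, (\ref{goal}) is trivial if $d\le K_1\eta'$, where $K_1$ is a large constant chosen below.

Second, suppose that $\sigma\le\eta'$. By Jensen's inequality, (\ref{quad}), and (\ref{R}),
\[
(\mu-b)(\mu-d)\lesssim\eta'(|d-b|+\eta').
\]
Thus $\mu-\max(b,d)\lesssim\eta'$, which gives $dq=(d-b)^++O(\eta')$. By (\ref{Wstar}) and (\ref{crude}), $dq^*=(d-b)^++O(\sigma)$. This proves (\ref{goal}).

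Third, suppose that $\sigma>\eta'$ and $b-d\ge H^{3\delta}\sigma$. Iterating (\ref{drift}) and using $\bar J_k\ge0$ gives
\[
Y_k-b\ge\frac1\lambda\sum_{t\ge0}(1-\eps/\lambda)^t\,(S_{k-t}-\eps\Omega_{k-t-1}).
\]
By Burkholder's inequality, the right side has $\ell$-norm $O(H^\delta\sigma)$. Typically, then, $Y_k\ge b-H^{2\delta}\sigma>d+5\Omega_k$. By (\ref{idle}), $q$ is negligible. Moreover,
\[
\log\frac{\pi(b)}{\pi(d)}\ge\frac{(b-d)^2}{2\theta b}\ge\frac{H^{6\delta}}2,\qquad M(d)\ge\theta\,\frac{\pi(b)}{\pi(d)},
\]
so $q^*$ is negligible too.

\subsubsection{The Erlang Term}
We are left with $d>K_1\eta'$, $\sigma>\eta'$, and $b-d<H^{3\delta}\sigma$. Put $\zeta=\min(1,2e(d)/d)$. We claim that
\begin{equation}\label{zeta}
\beta\zeta^2\lesssim H^{8\delta},\qquad\beta\zeta R\lesssim H^{8\delta}\mu .
\end{equation}
This is clear if $\beta\le H^{8\delta}$. Otherwise $1/\eps\lesssim b/\beta\le H^{1-8\delta}$. Then $\sigma\lesssim H^{1-4\delta}$ and $b\le d+O(H^{1-\delta})$, so $d\asymp H$. Furthermore,
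\[
\beta\lesssim H^2/\sigma^2,\qquad e(d)\lesssim H^{3\delta}\sigma,\qquad e(d)(d-b)^+\le\sigma^2,
\]
where the last two bounds come from (\ref{crude}) and (\ref{excess}). Together with (\ref{R}), these give (\ref{zeta}).

Take $u(y)=M(y)/M(d)$ for $y\ge d$, and continue $u$ along its tangent for $y<d$. Let $X=T_y/(y+T_y)$. Differentiation under the integral gives
\[
\frac{M'(y)}{M(y)}=-\frac\beta y\,\E X,\qquad 0\le\frac{M''(y)}{M(y)}\le\frac{\beta(1+\beta\E X^2)}{y^2}.
\]
For $y\ge d$, (\ref{excess}) gives $\E X^2\le\zeta^2$. Hence, for such $y$,
\begin{equation}\label{ubounds}
0<u(y)\le1,\qquad|u'(y)|\le\beta\zeta/y,\qquad|u''(y)|\lesssim\beta H^{8\delta}/y^2 .
\end{equation}

We evaluate the terms of (\ref{stein}) for this $u$.
\begin{itemize}
\item Since $u(d)=1$, the first term equals $\mu q+O(\eta'R\beta\zeta/d)$, up to a negligible amount.
\item Let $y=\max(\tilde Y,d)$, which is typically $\bar C+O(\eta')$. By (\ref{ode}), $(b-y)u(y)+\theta yu'(y)=-q^*y$. By (\ref{ubounds}), the integrand of the second term typically differs from this by
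\[
O\big(\eta'+(|b-\bar C|+\theta)\,\eta'\beta\zeta/d+\beta\zeta\big).
\]
\item If $K_1$ is large enough, then typically $\bar C\ge d/2$ and the segment from $\tilde Y$ to $Y_{k+1}$ lies above $\bar C/2$. By (\ref{noise}) and (\ref{ubounds}), the last term of (\ref{stein}) is $O(\eps^{-1}\beta H^{8\delta}d^{-1/2})=O(bH^{8\delta}d^{-1/2})$, up to a negligible amount.
\end{itemize}
Since $\theta\beta=b$, we arrive at
\[
\mu|q-q^*|\lesssim\eta'\Big(1+\frac{\beta\zeta R+b}d\Big)+\beta\zeta+\frac{bH^{8\delta}}{\sqrt d}.
\]
We have $\beta\lesssim H$, so (\ref{zeta}) gives $\beta\zeta\lesssim H^{1/2+4\delta}$. Using (\ref{zeta}) again, with $\mu\ge\max(b,d)$ and $\sqrt H\le\eta'$, we see that the right side is $O(H^{8\delta}\eta'\mu/d)$. This proves (\ref{goal}) and completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Queueing Delay Below the Threshold}\label{sec:lpp}

We now consider the standard symmetric network, with $\alpha=1$, $\rho_i=\rho/N$, and $\tau_i=\tau$. Let
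\[
a=\rho d/N,\qquad \bar s=s/N,\qquad h=s/d=1-\rho-\Gamma/d .
\]
These are the nominal window length, the slack per ONU, and the relative slack. We study the excess of $D$ over
\[
D_0=\tau+\bar L+\kappa d=4\tau+\bar L+a .
\]

\subsection{Last-Passage Percolation}

Give the sites of $\mathbb Z_+^2$ independent weights distributed as $A(x)-x$. Let $\Lambda_x(m,n)$ be the largest weight of a directed path from the origin to $(m,n)$, not counting the origin. We use two known results.

First, by Martin~\cite[Prop.~2.1, Thms.~2.3 and~2.4]{Mar}, $k^{-1}\Lambda_x(\lfloor km\rfloor,\lfloor kn\rfloor)$ converges almost surely and in mean to a \emph{shape function} $f_x(m,n)$. This function is symmetric, concave, homogeneous of degree one, and continuous on $\mathbb R_+^2$. It satisfies
\begin{equation}\label{edge}
f_1(1,n)=(2+o(1))\sqrt{vn}\qquad(n\to0).
\end{equation}
In particular $f_1(m,n)\lesssim\sqrt{mn}$. The convergence to $f_x$ is uniform over directions, because the passage times for the uncentered weights $A(x)$ are monotone in $(m,n)$.

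Second, for independent standard Brownian motions $B_1,\dots,B_k$, let
\[
\mathcal L_k=\max_{0=u_0\le\dots\le u_k=1}\ \sum_{i=1}^k\big(B_i(u_i)-B_i(u_{i-1})\big).
\]
Then $\mathcal L_k/\sqrt k\to2$ in probability~\cite{Bar}, \cite[Sec.~2]{BM}. Since $\mathcal L_k\ge B_1(1)$, it follows that $\liminf\E\mathcal L_k/\sqrt k\ge2$.

For $z>0$ we define $\psi(x,z)=\sup_{n\ge0}[f_x(1,n)-nz]$. This is finite and convex in $z$, hence continuous in $z$.

\begin{theorem}\label{thm:lpp}
Fix the distribution of $L$ and $\gamma>0$. Consider a sequence of symmetric networks with reports at the end, such that $d\to\infty$, $\liminf\rho>0$, and $\min(N,s)\ge d^{1/2+\gamma}$.
\begin{enumerate}
\item[(a)] If $a\to a_0\in(0,\infty)$ and $\bar s\to s_0\in(0,\infty)$, then $D-D_0\to\frac32\psi(a_0,s_0)$.
\item[(b)] Suppose that either $(i)$ $h^2d/N\to\infty$, or $(ii)$ $h\to0$ and $h^2d/N\to0$. Then
\[
D=D_0+(3+o(1))\,\frac{\rho v}{2h}.
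\]
In particular, $D=D_0+(3+o(1))\Phi$ if $g=0$.
\end{enumerate}
\end{theorem}

Regime $(i)$ includes any fixed load without guard times when the windows contain many packets. Regime $(ii)$ includes high loads when the nominal window length stays bounded.

\subsection{Reduction to the Mean Cycle Length}

We have $b<d$ and $1/\eps\le d/s$, so $H\asymp d$. Also $\chi=0$. Choose $\delta<\min(\gamma,1/20)$. Then $\eta=o(s)$ and $\eta=o(N)$, and Lemma~\ref{lem:slack} applies.

By (\ref{wait}), $W=\kappa\mu+O(\E c_n^2/d)$. By Lemma~\ref{lem:slack}, $\E c_n^2\lesssim\eta\,\E|c_n|+1$. By (\ref{crt}), $\E c_n^-\le\E|\hat G_n|\lesssim d^{1/4}$, so $\E|c_n|\lesssim\mu-d+d^{1/4}$. It follows that
\begin{equation}\label{reduce}
D-D_0=\big(\tfrac32+o(1)\big)(\mu-d)+o(1).
\end{equation}

Put $y_n=r_n-nd/N$. The recursion (\ref{rec}) becomes
\[
y_n=G_n-a+\max(y_{n-1}-\bar s,\ y_{n-N}),
\]
and $y_n/n\to(\mu-d)/N$. Thus $y_n$ is a maximum over paths with long steps $+N$ and short steps $+1$. A path collects $G_j-a$ at each index it visits and pays $\bar s$ for each short step.

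Realize $G_n$ as $A_n(\rho C_{n-N}/N)$, with independent copies $A_n$ of $A$. By Lemma~\ref{lem:slack}, the argument typically lies between $a^-=a-K\eta/N$ and $a^+=a+K\eta/N$. Hence the sums over a cycle of $(G_n-A_n(a^+))^+$ and of $(A_n(a^-)-G_n)^+$ have negligible means. Up to $o(1)$, the growth rate $\mu-d$ therefore lies between the growth rates for the independent weights $A_n(a^-)$ and $A_n(a^+)$. Note that $a^+-a=a-a^-$ is $o(1)$, $o(a)$, and $o(\bar s)$.

For a lower bound, concatenate blocks with $m$ long steps and $n<N$ short steps. Distinct sites of a block have distinct indices, and different blocks use disjoint indices. The law of large numbers gives
\begin{equation}\label{lower}
\mu-d\ge\frac{\E\Lambda_{a^-}(m,n)-(m+n)(a-a^-)-n\bar s}{m+n/N}-o(1).
\end{equation}

For an upper bound, we lift the paths from each of the $N$ possible starting indices $j$ to the plane, in the manner of the percolation comparisons in~\cite{McD,BeS}. Site $(m,n)$ receives the weight of index $j+mN+n$. No directed path contains two sites with the same index. Given all other weights, the maximum over paths thus has the form $\max\{b_0,\max_i(b_i+X_i)\}$, where the $X_i$ are the equal weights of the sites with one given index. Replacing the $X_i$ by independent copies increases this maximum stochastically, as one sees by keeping only the term with the largest $b_i$.

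We do this for every index. The growth rate is then at most
\[
\max_{m+n/N=1}\big[f_{a^+}(m,n)+(m+n)(a^+-a)-n\bar s\big].
\]
By homogeneity and $m\le1$,
\begin{equation}\label{upper}
\mu-d\le\psi\big(a^+,(1-o(1))\bar s\big)+o(1).
\end{equation}

\subsection{Evaluation of the Limits}

\subsubsection{Proof of Part (a)}
For fixed $m\ge1$ and $n$, (\ref{lower}) gives $\liminf(\mu-d)\ge(\E\Lambda_{a_0}(m,n)-ns_0)/m$. Letting $(m,n)$ grow along any direction gives $\liminf(\mu-d)\ge\psi(a_0,s_0)$.

Splitting the weights into independent centered parts shows that $f_x\le f_{x+t}\le f_x+f_t$. A Chernoff bound over the at most $2^{m+n}$ paths shows that $f_t(m,n)\le o(1)(m+n)$ as $t\to0$, uniformly in $(m,n)$. Now (\ref{upper}) and the continuity of $\psi(a_0,\cdot)$ give the matching upper bound. Part (a) follows from (\ref{reduce}).

\subsubsection{Proof of Part (b)}
Let $Q=va/\bar s=\rho v/h$ and $\omega=Q/\bar s=\rho vN/(h^2d)$. Then $Q$ is bounded away from zero and $va\omega=Q^2$. We have $\omega\to0$ in case $(i)$ and $\omega\to\infty$ in case $(ii)$. By (\ref{reduce}), it suffices to show that $\mu-d\sim Q$.

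Fix an integer $k\ge1$. In (\ref{lower}), take $(m,n)=(\lfloor k/\omega\rfloor,k)$ in case $(i)$ and $(m,n)=(k,\lfloor k\omega\rfloor)$ in case $(ii)$. In both cases $n/N\to0$, since $\omega/N=\rho vd/s^2\to0$. The longer side $l=\max(m,n)$ satisfies $l\to\infty$ and $la\to\infty$.

We apply Donsker's theorem to the $k+1$ lines parallel to the longer side, as in~\cite{GW}. It shows that $\Lambda_{a^-}(m,n)/\sqrt{val}$ converges in distribution to $\mathcal L_{k+1}$. The negative parts are uniformly integrable, by comparison with a single path. Since $\sqrt{val}/m\sim Q/\sqrt k$ and $n\bar s/m\sim Q$,
\[
\liminf\frac{\mu-d}Q\ge\frac{\E\mathcal L_{k+1}}{\sqrt k}-1 .
\]
Letting $k\to\infty$ gives $\liminf(\mu-d)/Q\ge1$.

For the upper bound we need to control $f_x$ for varying $x$. We claim that
\begin{equation}\label{shear}
f_x(m,n)\le f_1\big((m+n)x,\ m\wedge n\big)+m\wedge n .
\end{equation}
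We use the shear from~\cite[Lemma~4.1]{Mar}. By symmetry, let $m\le n$. Realize the uncentered weight of site $(i,j)$ as the increment of $A_i$ over $((i+j-1)x,(i+j)x]$. A path then collects increments of $A_0,\dots,A_m$ over consecutive intervals that partition $(0,(m+n)x]$. Cover these intervals by unit cells. The cells lie on a directed path in a lattice with independent nonnegative weights distributed as $A(1)$. Passing to the limit and centering gives (\ref{shear}).

Write $n=t\omega$. By (\ref{shear}), $f_{a^+}(1,n)\le KQ\sqrt t+1\wedge n$ for all $t\ge0$. For $t$ in a compact subset of $(0,\infty)$, both cases give
\[
(1+n)(1\wedge n)\sim n,\qquad\frac{1\wedge n}{(1+n)a}\to0 .
\]
By (\ref{edge}), the constant $K$ can there be replaced by $2+o(1)$.

The term $1\wedge n$ is $o(n\bar s)$ in case $(i)$, where $\bar s\to\infty$. It is $o(Q)$ in case $(ii)$, where $Q\to\infty$. Since $n\bar s=tQ$, sufficiently small and sufficiently large $t$ contribute at most $Q/2$ to the supremum in (\ref{upper}). The remaining $t$ contribute at most $Q(2\sqrt t-t+o(1))\le Q(1+o(1))$. This completes the proof of Theorem~\ref{thm:lpp}.\hfill$\blacksquare$

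\begin{corollary}
In Theorem~\ref{thm:main}, $\sqrt{D^*}$ cannot be replaced by a smaller power of $D^*$, even when $\chi=0$.
\end{corollary}

\begin{IEEEproof}
For $0<\gamma<1/2$, take $g=0$, $N=\lceil d\rceil$, and $1-\rho=d^{-1/2+\gamma}$. Then $D^*=D_0+\Phi\asymp d$. Theorem~\ref{thm:lpp}(b) gives $D-D^*\sim2\Phi\asymp d^{1/2-\gamma}$.
\end{IEEEproof}

Part (a) also explains why an exact delay formula has been hard to find. By concave duality, $\psi(a,\cdot)$ determines $f_a$. An exact formula for $D$ would therefore evaluate the shape function for compound Poisson weights with bounded jumps, for which we know no closed form.

\section{Numerical Examples}\label{sec:num}

The following examples evaluate the formulas; we report no simulations.

Without guard times, $B=1$, and the symmetric network has $D^*=4\tau+\bar L+a+\Phi$. Theorem~\ref{thm:main} thus justifies (\ref{old}) once the window length $a$ is added. In the regimes of Theorem~\ref{thm:lpp}(b), approximation (\ref{old}) falls short by $a+(2+o(1))\Phi$. This has the sign of the discrepancy observed in~\cite{NG}. For a fixed network and $\rho\to1$, Theorem~\ref{thm:main} gives $D\sim\Phi$, so the factor three disappears in the heaviest traffic.

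With guard times, the Erlang term can matter at leading order. Let $\rho\to1$ in a symmetric network, with $g$ and $\tau$ chosen so that $\beta=1$ and $\kappa d=\Phi$. Since $B(1,1)=1/2$, Theorem~\ref{thm:main} gives $W\sim2.5\,\Phi$. Ignoring either the guard times or the propagation delays gives $2\Phi$. Switching between these two classical approximations is therefore too low by $20\%$, even in the limit.

\section{Conclusions}\label{sec:con}

For single-channel gated interleaved polling under (\ref{assume}), the mean waiting time is approximated by the classical polling formula plus an Erlang loss term. The error bound is uniform in the network parameters, and its exponent is optimal. In large symmetric networks below the threshold, the next term comes from last-passage percolation.

Two questions remain open. Our bound is not informative when the slack and the spread of the nominal cycle lengths are both comparable to $d$, and we do not know whether the term $\chi$ can be removed. We have also not treated online scheduling over several wavelengths, where ONUs can overtake one another.

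\end{document}
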